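# Risk Extrapolation Saturates: Risk Variance Penalization with Noise Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Variance Penalization (RVP, Xie et al., 2020) is linked to the risk extrapolation methods MM-REx and V-REx through objective values at a given predictor. This article asks when these methods return the same fitted predictor. We answer the question for least squares with $N$ data points and $d$ Gaussian noise features, far below the interpolation threshold. We first determine which vectors of training risks the noise features can produce: in square-root coordinates, they fill an explicit ball. Once the regularization parameter exceeds about $\frac12\sqrt{N/d}$, RVP and MM-REx have exactly the same minimizers. Near an invariant predictor, all three methods saturate to V-REx with a coefficient of order $N/d$. Two statistical consequences follow. Without distribution shift, RVP has a double descent at $d\asymp\sqrt N$. In a linear causal model, no penalty on the training risks estimates the causal coefficient faster than $(d/N)^{1/3}$, and we find the exact error of RVP and V-REx.

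## 1 Introduction

A predictor trained on a few domains is often deployed on another one. One way to prepare for this is to ask that its risk be the same on every training domain. Krueger et al. (2021) propose two such methods. MM-REx minimizes the worst affine combination of the training risks, and V-REx penalizes their variance. Xie et al. (2020) introduce RVP, which penalizes the standard deviation. They show that the value of MM-REx is the value of RVP with a suitable parameter.

That parameter depends on the predictor. With three or more domains, RVP maximizes over a ball of weights and MM-REx over a simplex, so the two objectives are different functions. Moreover, a fitted predictor adapts to the sample. It can use accidental correlations to lower its training risk on one domain and raise it on another. This leads to our question: *what do these penalties enforce after fitting, and when do they select the same predictor?*

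We study a predictor with $d$ additional features that are independent of the target and have the same law in every domain. Such features provide no information. However, they can equalize the training risks, at a price in average risk that we compute. No penalty can charge more for unequal risks than this price. Thus all sufficiently strong penalties coincide, and their effective strength is determined by $N/d$.

Section 4 makes this precise. Section 5 applies it to identically distributed domains. Section 6 applies it to causal recovery and gives a tuning scheme, $\lambda\asymp(N/d)^{1/4}$, whose parameter error has the best order among all reweighting methods. The proofs are in the Appendix.

## 2 Related Works

**Risk invariance.** The relation between variance penalties and distributional robustness goes back to work such as Duchi and Namkoong (2019). Xie et al. (2020) extend it to negative domain weights. Wang et al. (2024) study the MM-REx objective under the name NegDRO and prove identification and convergence results under additive interventions. Gu et al. (2025) establish computational barriers to invariance learning. Our barriers are statistical and hold at global minimizers.

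**Overfitting and invariance.** Sagawa et al. (2020) use noise features to explain why overparameterization hurts minority groups. Lin et al. (2022) and X. Zhou et al. (2022) show that overfitting can defeat invariant risk minimization. Wald et al. (2023) prove that interpolating classifiers fail to be invariant in a model with $d>N$. Our results need no interpolation. They apply when $d/N\to0$, and the causal barrier begins at $d\gg N^{1/4}$.

**Gaussian comparison and random matrices.** The outer inclusion in Theorem 1 is a multi-domain relative of the optimistic rates of L. Zhou et al. (2021) and of the Wasserstein radius bound of Montanari and Zhou (2022). It uses the inequality of Gordon (1985). Our main technical contribution is the inner inclusion, which attains every point of a slightly smaller ball exactly. Its proof combines Gaussian conditioning (Bolthausen, 2014) with a tree version of bidiagonalization (Silverstein, 1985), modelled on the full Fock space of free probability (Voiculescu et al., 1992). Gerhold and Shalit (2019) obtain limits of matrix ranges of random matrices, which concern convex hulls of homogeneous forms. Moreau envelopes of the loss are familiar in high-dimensional regression (El Karoui et al., 2013). Here the envelope acts on the domain-level objective.

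## 3 Preliminaries

There are $n\ge2$ training domains with $m$ independent data points $(x,z,y)$ each, and $N=nm$. The law of $(x,y)$ may vary with the domain. The noise feature $z\sim N(0,I_d)$ is independent of $(x,y)$. Any common nonsingular covariance reduces to this case by whitening. Put
$$\psi=d/m,\qquad \gamma=d/N .$$

We fit $h(x)+w^\top z$ with the squared loss. Let $u_e(h)\in\mathbb R^m$ collect the residuals $y-h(x)$ in domain $e$, and let $Z_e\in\mathbb R^{m\times d}$ collect the noise features. The training risks are
$$\hat r_e(h,w)=\|u_e(h)-Z_ew\|^2/m,\qquad \hat r(h):=\hat r(h,0)\in\mathbb R^n .$$
In every domain, the test risk of $(h,w)$ is that of $h$ plus $\|w\|^2$. Unless stated otherwise, $h$ ranges over a subset $\mathcal H$ of a fixed $k$-dimensional linear space of functions, with $k\ge1$.

For $r\in\mathbb R^n$, let $\bar r$ be its mean and $s(r)=\|r-\bar r\mathbf 1\|/\sqrt n$. The three objectives are
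$$\text{RVP: } L_\lambda(r)=\bar r+\lambda s(r),\qquad \text{V-REx: } \bar r+\beta s(r)^2,\qquad \text{MM-REx: } \max_{\mathbf 1^\top q=1,\ q_e\ge-\alpha}q^\top r ,$$
with $\lambda,\beta,\alpha\ge0$.

We call $L:\mathbb R^n\to\mathbb R$ *admissible* if it is convex, $L(0)=0$, $L(r)\ge\bar r$ and $L(r+c\mathbf 1)=L(r)+c$. All three objectives are admissible. So are empirical risk minimization (ERM, $\lambda=0$) and group DRO ($\alpha=0$).

The value $L_\lambda(r)$ is the maximum of $q^\top r$ subject to $\mathbf 1^\top q=1$ and $\|q-\mathbf 1/n\|\le\lambda/\sqrt n$. On this ball $q_e\ge(1-\lambda\sqrt{n-1})/n$. Hence
$$\text{MM-REx}\ \ge\ L_\lambda\quad\text{for }\lambda=(1+n\alpha)/\sqrt{n-1}.\tag{1}$$

In asymptotic statements, $n$ and $k$ are fixed, $d\to\infty$ and $\psi\to0$. The objective and its parameters may vary with $m$.

## 4 Saturation of Risk Extrapolation

In this section, we describe the attainable training risks. Then we give an exact equivalence between RVP and MM-REx, and a local equivalence that includes V-REx.

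### 4.1 Attainable training risks

With square roots taken coordinatewise, define
$$\mathcal B_c(h,t)=\Big\{p\in\mathbb R_+^n:\ \big\|\sqrt p-\sqrt{\hat r(h)+t^2\mathbf 1}\big\|\le c\,t\sqrt\psi\Big\}.$$

**Theorem 1.** *For $\epsilon\in(0,1)$ there is $C=C(n,k,\epsilon)$ with the following property. If $C\le d\le m$, then with probability at least $1-Ce^{-d/C}$, for all $h\in\mathcal H$ and $t\ge0$,*
$$\mathcal B_{1-\epsilon}(h,t)\ \subset\ \{\hat r(h,w):\|w\|=t\}\ \subset\ \mathcal B_{1+\epsilon}(h,t).$$

Thus a learner that accepts $t^2$ additional test risk can move its root training risks by about $t\sqrt\psi$ in any direction. The error in the radius is relative, however small $\psi$ is. This is needed in Sections 5 and 6. No assumption is made on the law of $(x,y)$.

### 4.2 Exact equivalence of RVP and MM-REx

Consider the problem with a hard constraint,
$$E(h)=\min_w\big\{\overline{\hat r(h,w)}:\ s(\hat r(h,w))=0\big\}.\tag{2}$$

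**Theorem 2.** *For $\epsilon\in(0,1)$ there is $C=C(n,\epsilon)$ such that, if $C\le d\le m$, the following holds with probability at least $1-Ce^{-d/C}$. For every function $h$ and every $\lambda$ with*
$$(2\sqrt\psi-\psi)\sqrt{(1+\lambda^2)/n}\ \ge\ 1+\epsilon,\tag{3}$$

*(a) every local minimizer of $w\mapsto L_\lambda(\hat r(h,w))$ has exactly equal training risks;*

*(b) for every admissible $L\ge L_\lambda$, the global minimizers of $w\mapsto L(\hat r(h,w))$ are exactly the solutions of (2).*

There is no restriction on $h$, which may be a neural network. By (1), RVP and MM-REx therefore have the same minimizers $(h,w)$ over any class, once both $\lambda$ and $(1+n\alpha)/\sqrt{n-1}$ satisfy (3). For $n=3$, $d=m/10$ and large $d$, it suffices that $\lambda\ge3.1$ and $\alpha\ge1.13$. As $\psi\to0$, the threshold in (3) is asymptotic to $\frac{1+\epsilon}2\sqrt{N/d}$.

Next we identify the common objective.

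**Proposition 3.** *For $r=\hat r(h)$, let*
$$T(h)=\tfrac12\Big(\bar r+\sqrt{\bar r^{\,2}+(N/d)\,s(r)^2}\Big).$$
*Uniformly over $h\in\mathcal H$, we have $E(h)=(1+o_P(1))T(h)$. Every solution $w$ of (2) satisfies $\bar r+\|w\|^2=(1+o_P(1))T(h)$.*

Suppose that $s(r)/\bar r$ stays away from zero. Then $T(h)\sim\frac12\sqrt{N/d}\,s(r)$, so even the hard constraint acts on $h$ only as RVP with $\lambda=\frac12\sqrt{N/d}$. If $\lambda\le\frac{1-\epsilon}2\sqrt{N/d}$, then $L_\lambda(\hat r(h,0))<E(h)$ with probability tending to one, and no global minimizer in $w$ has equal risks. Hence the constant $\frac12$ in Theorem 2 is sharp.

### 4.3 Local equivalence with V-REx

Near an invariant predictor we need a finer statement. Fix $\sigma>0$ and let $\kappa=\sigma^2\psi$. Define the Moreau envelope
$$L^\kappa(r)=\min_p\Big\{L(p)+\frac{\|p-r\|^2}{4\kappa}\Big\},\qquad t_*(r)=\sqrt\kappa\,\|\nabla L^\kappa(r)\| .$$
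We use the standard facts that $q=\nabla L^\kappa(r)$ exists and is $1/(2\kappa)$-Lipschitz in $r$, that the minimizer is $p^*=r-2\kappa q$, and that $q\in\partial L(p^*)$ (Moreau, 1965).

**Theorem 4.** *Let $L$ be admissible, let $h\in\mathcal H$ possibly depend on the data, and put $r=\hat r(h)$. Suppose that $r\to\sigma^2\mathbf 1$ and $t_*=t_*(r)\to0$ in probability. Then*
$$\min_wL(\hat r(h,w))=L^\kappa(r)+o_P(t_*^2),$$
*and every minimizer satisfies $\|\hat w\|=(1+o_P(1))\,t_*$.*

The envelope is explicit, because $\|p-r\|^2/\kappa=[(\bar p-\bar r)^2+s(p-r)^2]/(\sigma^2\gamma)$. For RVP and V-REx, with $s=s(r)$,
$$L^\kappa(r)=\bar r-\sigma^2\gamma+H(s),\qquad t_*^2=\sigma^2\gamma\,\big(1+H'(s)^2\big),\tag{4}$$
where
$$\text{RVP: }\ H(s)=\max_{0\le\mu\le\lambda}(\mu s-\sigma^2\gamma\mu^2),\qquad H'(s)=\min\Big\{\lambda,\frac{s}{2\sigma^2\gamma}\Big\},$$
$$\text{V-REx: }\ H(s)=\beta_{\rm eff}\,s^2,\qquad \frac1{\beta_{\rm eff}}=\frac1\beta+\frac{4\sigma^2d}{N}.$$

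Every admissible $L$ satisfies
$$0\ \le\ L^\kappa(r)-(\bar r-\sigma^2\gamma)\ \le\ s^2/(4\sigma^2\gamma).\tag{5}$$
The lower bound uses $L(p)\ge\bar p$, and the upper bound restricts $p$ to constant vectors. RVP attains the upper bound on $\{s\le2\sigma^2\gamma\lambda\}$. On that set, every admissible $L\ge L_\lambda$ therefore has the same envelope as RVP. It also has the same gradient, since $L^\kappa-L_\lambda^\kappa$ is minimal there. In summary, all strong penalties act locally as V-REx with coefficient $N/(4\sigma^2d)$.

## 5 Domains without Distribution Shift

Suppose that $y=w_0^\top z+\nu$ in every domain, with independent noise $\nu\sim N(0,\sigma^2)$. We fit $w^\top z$, so the excess risk is $\|\hat w-w_0\|^2$. Let $r^0$ be the vector of training risks of $w_0$, and let $G=Ns(r^0)^2/(2\sigma^4)$. This variable does not depend on $d$. By the central limit theorem, it converges in law to $\chi^2_{n-1}$.

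**Theorem 5.** *For any sequence $\lambda\ge0$, every RVP minimizer satisfies*
$$\|\hat w-w_0\|^2=(1+o_P(1))\,\sigma^2\Big[\frac dN+\min\Big\{\frac{\lambda^2d}{N},\ \frac{G}{2d}\Big\}\Big].$$
*For every admissible objective, the excess risk lies between the values of this formula at $\lambda=0$ and $\lambda=\infty$.*

For $\lambda>1$, the formula increases until $d=\sqrt{GN/2}/\lambda$, decreases until $d=\sqrt{GN/2}$, and then increases again. The peak exceeds the valley by a factor $(\lambda+1/\lambda)/2$. This descent occurs far below interpolation. Its cause is that RVP removes sampling fluctuations between the training risks, and more features make this cheaper.

For fixed $\lambda$ and $d\ll\sqrt N$, RVP loses a factor $1+\lambda^2$ relative to ERM. For $d\gg\sqrt N$, every admissible objective has the excess risk of ERM to first order.

## 6 Recovery of a Causal Predictor

Let $h(x)=\theta^\top x$ with $\theta\in\mathbb R^k$, and let $y=\theta_*^\top x+\nu$. The laws of $(x,\nu)$ in the $n$ domains are fixed and have finite fourth moments. Assume that
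$$\mathbb E_e[\nu^2]=\sigma^2,\qquad \mathbb E_e[x\nu]=a\neq0\qquad\text{for all }e.$$
The condition $a\ne0$ says that spurious correlation biases ERM.

With $\Sigma_e=\mathbb E_e[xx^\top]$, the risk of $\theta_*+\delta$ is $\sigma^2-2a^\top\delta+\delta^\top\Sigma_e\delta$. Assume that only $\theta_*$ has equal risks, that is,
$$|\delta|:=s\big((\delta^\top\Sigma_e\delta)_e\big)^{1/2}>0\qquad\text{for }\delta\ne0 .$$
By homogeneity and compactness, $|\delta|$ is within constant factors of $\|\delta\|$.

For instance, take $y=x_1+\nu$ and $x_2=y+\nu'$, where $x_1,\nu,\nu'$ are independent centered Gaussians and the common variance of $x_1$ and $\nu'$ varies with the domain. This is Example 1 of Wang et al. (2024), and it satisfies all the assumptions.

Put
$$A=\max_{|\delta|=1}a^\top\delta,\qquad \tau_0=(2\sigma^2A\,d/N)^{1/3}.$$

**Theorem 6.** *Let $m^{1/4}\ll d\ll m$, and let $(\hat\theta,\hat w)$ be a global minimizer of one of the following objectives.*

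| Objective | $\tau$ |
|---|---|
| RVP with $\lambda\to\infty$ | $\max\{A/\lambda,\ \tau_0\}$ |
| V-REx with $\beta\to\infty$ | $(A/(2\beta)+\tau_0^3)^{1/3}$ |
| Any admissible $L\ge L_{2A/\tau_0}$, such as MM-REx with large $\alpha$ | $\tau_0$ |

*Then*
$$|\hat\theta-\theta_*|=(1+o_P(1))\,\tau,\qquad |\hat\theta-\theta_*|\cdot\|\hat w\|=(1+o_P(1))\,A\sigma\sqrt{d/N}.$$

The product of the two errors depends on neither the method nor its tuning. A stronger penalty trades error in the causal coefficient for weight on the noise features, and the trade stops at $\tau_0$. The next result shows that other penalties do not improve these orders.

**Theorem 7.** *Let $m^{1/4}\ll d\ll m$.*

*(a) Let $\Omega:\mathbb R^n\to[0,\infty]$ vanish on constant vectors. It may be nonconvex and may depend on the data. Every global minimizer of $\overline{\hat r(\theta,w)}+\Omega(\hat r(\theta,w))$ satisfies*
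$$|\hat\theta-\theta_*|\ge(\tfrac34-o_P(1))\,\tau_0 .$$

*(b) There is $c>0$ such that, with probability tending to one, for every $q\in\mathbb R^n$ with $\mathbf 1^\top q=1$, every stationary point of $q^\top\hat r(\theta,w)$ satisfies*
$$\|\theta-\theta_*\|^2+\|w\|^2\ge c\sqrt{d/N}.$$

By the chain rule, part (b) covers all local minimizers of all admissible objectives.

**Discussions.** By Theorem 6, RVP with $\lambda\asymp(N/d)^{1/4}$ estimates $(\theta_*,0)$ with error of order $(d/N)^{1/4}$. The same holds for V-REx with $\beta\asymp(N/d)^{3/4}$. This matches Theorem 7(b). A saturated penalty has the larger total error $(d/N)^{1/6}$, but it attains the best order $(d/N)^{1/3}$ for $\theta_*$ alone.

Without noise features, comparing the RVP objective at $\hat\theta$ and $\theta_*$ through (10) below gives $|\hat\theta-\theta_*|=O_P(1/\lambda+m^{-1/4})$. The condition $d\gg m^{1/4}$ says precisely that $\tau_0\gg m^{-1/4}$.

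Our analysis is limited to the squared loss, Gaussian noise features, a fixed number of equally sized domains, and objectives without a separate penalty on $w$. It does not rule out gains from feature screening or sparsity.

## 7 Conclusions

This work determines the training risks that noise features can produce across domains. The answer turns the pointwise relation between RVP and MM-REx into an identity of fitted predictors above an explicit threshold. It also caps the effective strength of risk penalties, which leads to a double descent at $d\asymp\sqrt N$ and a cube-root barrier for causal recovery.

## References

- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
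- Duchi, J. and Namkoong, H. (2019). Variance-based regularization with convex objectives. *JMLR.*
- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS.*
- Gerhold, M. and Shalit, O. (2019). On the matrix range of random matrices. arXiv:1911.12102.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Gu, Y., Fang, C., Xu, Y., Guo, Z. and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- Krueger, D. et al. (2021). Out-of-distribution generalization via risk extrapolation (REx). *ICML.*
- Lin, Y., Dong, H., Wang, H. and Zhang, T. (2022). Bayesian invariant risk minimization. *CVPR.*
- Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions. arXiv:2206.06526.
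- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France.*
- Sagawa, S., Raghunathan, A., Koh, P. W. and Liang, P. (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML.*
- Silverstein, J. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*
- Voiculescu, D., Dykema, K. and Nica, A. (1992). *Free Random Variables.* AMS.
- Wald, Y., Yona, G., Shalit, U. and Carmon, Y. (2023). Malign overfitting: Interpolation can provably preclude invariance. *ICLR.*
- Wang, Z., Hu, Y., Bühlmann, P. and Guo, Z. (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.
- Xie, C., Ye, H., Chen, F., Liu, Y., Sun, R. and Li, Z. (2020). Risk variance penalization. arXiv:2006.07544.
- Zhou, L., Koehler, F., Sutherland, D. and Srebro, N. (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. Preprint.
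- Zhou, X., Lin, Y., Zhang, W. and Zhang, T. (2022). Sparse invariant risk minimization. *ICML.*

## 8 Appendix

### 8.1 Proof of Theorem 1

Condition on all $(x,y)$. Let $K=k+1$, and fix $K$-dimensional subspaces $U_e\subset\mathbb R^m$ containing all $u_e(h)$. The case $t=0$ is trivial.

**Outer inclusion.** We use the following form of the inequality of Gordon (1985). Suppose centered Gaussian arrays satisfy $\mathbb E Y_{ij}Y_{i'j'}\ge\mathbb E X_{ij}X_{i'j'}$, with equality when $i=i'$. Then, for any constants $c_{ij}$,
$$\mathbb E\min_i\max_j(Y_{ij}+c_{ij})\ge\mathbb E\min_i\max_j(X_{ij}+c_{ij}).$$
It extends to the index sets below by finite approximation.

For $u_e\in U_e$ and $\|w\|=1$, put $\Delta_e=\|u_e-Z_ew\|-\sqrt{\|u_e\|^2+m}$. By homogeneity, it suffices to show that $\sup_{u,w}\|\Delta\|\le(1+\epsilon)\sqrt d$.

Fix a unit vector $v\in\mathbb R^n$ and let $M_v=\sup_{u,w}v^\top\Delta$. The term $-v_e\|u_e-Z_ew\|$ is the minimum of $|v_e|\phi_e^\top(Z_ew-u_e)$ over unit vectors $\phi_e$ when $v_e>0$, and the maximum otherwise. So $-M_v$ is a min-max in which $u$ and $w$ are minimizing variables. With independent standard Gaussians $\zeta_0\in\mathbb R$, $\zeta_e\in\mathbb R^m$ and $\zeta\in\mathbb R^d$, compare
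$$Y=\sum_e|v_e|\phi_e^\top Z_ew+\zeta_0,\qquad X=\sum_e|v_e|\phi_e^\top\zeta_e+\zeta^\top w .$$
Their covariances differ by $(1-w^\top w')(1-\sum_ev_e^2\phi_e^\top\phi_e')\ge0$, which vanishes when $w=w'$. Hence
$$\mathbb EM_v\le\mathbb E\|\zeta\|+\sum_e|v_e|\,\mathbb E\sup_{u_e\in U_e}\Big|\|u_e-\zeta_e\|-\sqrt{\|u_e\|^2+m}\Big| .$$
By the difference of squares, each supremum is at most $\big|\|\zeta_e\|^2-m\big|/\sqrt m+2\|\mathrm{Proj}_{U_e}\zeta_e\|$. Thus $\mathbb EM_v\le\sqrt d+\sqrt n(\sqrt2+2\sqrt K)$.

The variable $M_v$ is a 1-Lipschitz function of $(Z_e)_e$. By Gaussian concentration, with probability at least $1-Ce^{-d/C}$ we have $M_v\le(1+\epsilon/2)\sqrt d$ for all $v$ in a fixed $(\epsilon/4)$-net of the sphere. Then $\sup\|\Delta\|\le\frac{1+\epsilon/2}{1-\epsilon/4}\sqrt d\le(1+\epsilon)\sqrt d$.

**Inner inclusion.** Consider a forest with $K$ roots of each type $e\in\{1,\dots,n\}$. Every node $\omega$ has one child $e\omega$ of each type $e$. Roots have depth $0$. Let $\mathcal T$ be the set of nodes of depth less than $J$, and let $D=|\mathcal T|$. Assign an orthonormal basis $(g_\omega)$ of $U_e$ to the roots of type $e$.

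**Lemma 8.** *Fix $J$ and $\eta>0$. There is $C$ such that, if $C\le d\le m$, the following holds with probability at least $1-Ce^{-d/C}$. There are orthonormal vectors $f_\omega\in\mathbb R^d$ and vectors $g_{e\omega}\in\mathbb R^m$, for $\omega\in\mathcal T$, such that the $g$'s of each type are orthonormal and*
$$\big\|Z_ef_\omega/\sqrt m-g_{e\omega}-\sqrt\psi\,1\{\omega\text{ has type }e\}\,g_\omega\big\|\le\eta\sqrt\psi\qquad\text{for all }e\text{ and }\omega\in\mathcal T .$$

*Proof.* We process $\mathcal T$ in order of depth and reveal the matrices gradually. Let $P$ project onto the $f$'s for which all $Z_ef$ have been revealed. Let $Q_e$ project onto the $g$'s of type $e$ for which $Z_e^\top g$ has been revealed. Given the past, the blocks $(I-Q_e)Z_e(I-P)$ are independent standard Gaussian maps between the corresponding subspaces. This follows by induction, because each step reveals a row or column of these blocks in a direction determined by the past.

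Let the current node $\omega$ have type $e$. The vector $g_\omega$ is already defined and is orthogonal to the range of $Q_e$. Reveal $Z_e^\top g_\omega$ and write $(I-P)Z_e^\top g_\omega=\chi f_\omega$ with $\|f_\omega\|=1$. Here $\chi$ is a chi variable with between $d-D$ and $d$ degrees of freedom. Add $g_\omega$ to $Q_e$. Note that $Z_e^\top g_\omega$ is orthogonal to all $f$'s constructed later.

Now reveal $Z_{e'}f_\omega$ for every $e'$. By the last observation, applied to earlier nodes, $Q_{e'}Z_{e'}f_\omega$ equals $\chi g_\omega$ if $e'=e$ and equals $0$ otherwise. The remainder $(I-Q_{e'})Z_{e'}f_\omega$ is standard Gaussian on the range of $I-Q_{e'}$. Split it into its component $\zeta$ in the span of the existing $g$'s of type $e'$ and an orthogonal component $\chi'g_{e'\omega}$. This defines the unit vector $g_{e'\omega}$. The vector $\zeta$ is standard Gaussian in dimension at most $2D$, and $\chi'$ is a chi variable with between $m-2D$ and $m$ degrees of freedom. Add $f_\omega$ to $P$.

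By Gaussian concentration, each of $|\chi-\sqrt d|$, $|\chi'-\sqrt m|$ and $\|\zeta\|$ exceeds $\eta\sqrt d/3$ with probability at most $Ce^{-d/C}$. A union bound finishes the proof. □

Choose $J$ and then $\eta$ so that $\sqrt{2/J}+\eta\sqrt{nD}\le\epsilon/2$. For $c\in\mathbb R^{\mathcal T}$ with $\|c\|=t$, let $w=-\sum_\omega c_\omega f_\omega$ and
$$V_e=\frac{u_e}{\sqrt m}+\sum_{\omega\in\mathcal T}c_\omega g_{e\omega},\qquad V_e'=\sum_{\omega\in\mathcal T\text{ of type }e}c_\omega g_\omega .$$
Then $\|w\|=t$ and $\|V_e\|=b_e:=\sqrt{\|u_e\|^2/m+t^2}$. Lemma 8 gives
$$\big\|(u_e-Z_ew)/\sqrt m-V_e-\sqrt\psi\,V'_e\big\|\le\eta t\sqrt{D\psi}.\tag{6}$$

We now choose $c$ so that each $V_e'$ is nearly a prescribed multiple of $V_e$. Suppose first that all $u_e\ne0$. For a unit vector $v\in\mathbb R^n$, let $\xi_e=tv_e/b_e$ and $\ell=\|\xi\|\in(0,1)$. Define a shift on coefficient vectors by $(Sc)_{e\omega}=\xi_ec_\omega$, with $Sc=0$ on the roots. It raises the depth by one and multiplies norms by $\ell$.

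Let $c^0_\omega=\xi_e\,g_\omega^\top u_e/\sqrt m$ on roots of type $e$, and $c^0=0$ elsewhere. Then $\|c^0\|^2=\sum_e\xi_e^2(b_e^2-t^2)=t^2(1-\ell^2)$, and orthonormality gives
$$\sum_e\|V_e'-\xi_eV_e\|^2=\|c-c^0-Sc\|^2.\tag{7}$$
Take $c=\Lambda\sum_{j=0}^{J-1}S^jc^0$ with $\Lambda=(1-\ell^{2J})^{-1/2}$. Then $\|c\|=t$ and $c-c^0-Sc=(\Lambda-1)c^0-\Lambda S^Jc^0$. Since $(\Lambda-1)^2\le\Lambda^2-1=\Lambda^2\ell^{2J}$, the right side of (7) is at most
$$2t^2(1-\ell^2)\Lambda^2\ell^{2J}=\frac{2t^2\ell^{2J}}{\sum_{j=0}^{J-1}\ell^{2j}}\le\frac{2t^2}J .$$
Because $\psi\le1$, we have $\|(1+\sqrt\psi\,\xi_e)V_e\|=b_e+t\sqrt\psi\,v_e$. By (6) and (7), the resulting vector $w(v)$ satisfies
$$\|\Phi(v)-v\|\le\epsilon/2,\qquad\text{where }\ \Phi_e(v)=\frac{\|u_e-Z_ew(v)\|/\sqrt m-b_e}{t\sqrt\psi}.\tag{8}$$

The map $w(v)$ is continuous on the unit sphere. Take a unit vector $f$ orthogonal to all $f_\omega$, and extend the map to the unit ball by
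$$w(\rho v)=\rho\,w(v)+t\sqrt{1-\rho^2}\,f,\qquad0\le\rho\le1 .$$
The extension is continuous and has constant norm $t$. If $\|v_0\|\le1-\epsilon$, then (8) gives $(\Phi(v)-v_0)^\top v>0$ on the sphere. By Brouwer's theorem, $\Phi$ takes the value $v_0$ somewhere in the ball. This is the inner inclusion.

The argument applies to all nonzero $u_e\in U_e$ on the same event. If some $u_e=0$, approximate it by nonzero vectors in $U_e$, keep $v_0$ fixed, and use the compactness of $\{\|w\|=t\}$. □

### 8.2 Proof of Theorem 2

Apply Lemma 8 with $K=2$ and fixed root vectors, so that its event depends only on the $Z_e$. Put $\epsilon'=\epsilon/20$ and choose $J,\eta$ with $\sqrt{2/J}+\eta\sqrt{nD}\le\epsilon'$.

For a unit vector $v$, take $u=0$ and $\xi=v$ in (6) and (7). Now $c^0=0$ and $S$ is an isometry. As $c'$ ranges over vectors supported on the roots, the vectors $c=J^{-1/2}\sum_{j<J}S^jc'$ form a $2n$-dimensional space on which $\|c-Sc\|^2=2\|c\|^2/J$. So there is a $2n$-dimensional space $\mathcal W_v\subset\mathbb R^d$ in which every unit vector $f$ satisfies
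$$\|Z_ef\|/\sqrt m=1+\sqrt\psi\,v'_e\quad\text{for all }e,\qquad\text{with }\|v'-v\|\le\epsilon'.$$

(a) Suppose that $p=\hat r(h,w)$ is not constant. Then $L_\lambda$ is differentiable at $p$. Its gradient $q$ has $\mathbf 1^\top q=1$ and norm $R=\sqrt{(1+\lambda^2)/n}$. Let $v=-q/R$, and choose a unit vector $f\in\mathcal W_v$ orthogonal to the $n$ gradients $\nabla_w\hat r_e(h,w)$. Then
$$\hat r_e(h,w+tf)=p_e+t^2(1+\sqrt\psi\,v'_e)^2 .$$
Using $\psi\le\sqrt\psi\le2\sqrt\psi-\psi$ and (3), we get
$$\sum_eq_e(1+\sqrt\psi\,v_e')^2\le1-2\sqrt\psi R(1-\epsilon')+\psi R(1+\epsilon')^2\le1-(1-5\epsilon')(2\sqrt\psi-\psi)R<0 .$$
Thus the objective decreases for small $t\neq0$, and $w$ is not a local minimizer.

(b) The stacked matrix of the $Z_e$ has full column rank almost surely, so $L_\lambda(\hat r(h,\cdot))$ is coercive and attains its minimum. By (a), the minimum is $E(h)$ and the minimizers are the solutions of (2). An admissible $L\ge L_\lambda$ equals $E(h)$ at these points and is larger at all others. □

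### 8.3 Proof of Proposition 3

From now on, let $\epsilon\to0$ so slowly that the event of Theorem 1 has probability tending to one. We work on that event, and $o(\cdot)$ and $O(\cdot)$ are understood in probability.

**Lemma 9.** *Let $r=\hat r(h)$ and $B=\bar r+t^2>0$.*

*(a) If $\|w\|=t$ and $p=\hat r(h,w)$, then $\bar p=(1+o(1))B$ and $\bar p\ge(1-4\gamma)\bar r$.*

*(b) If $s(r)=o(B)$, then $\{\hat r(h,w):\|w\|=t\}$ lies between two Euclidean balls with center $r+t^2\mathbf 1$ and radii $(2\pm o(1))\,t\sqrt{\psi B}$.*

*The error terms depend only on $n$, $\epsilon$, $\psi$ and, in (b), a bound on $s(r)/B$.*

*Proof.* Let $b=\sqrt{r+t^2\mathbf 1}$. The outer inclusion and the triangle inequality give $|\sqrt{\bar p}-\sqrt B|\le2t\sqrt\gamma$. Part (a) follows from $t\le\sqrt B$ and the Cauchy–Schwarz bound $\sqrt{(1-4\gamma)\bar r}+2t\sqrt\gamma\le\sqrt B$.

In (b), we have $b_e=(1+o(1))\sqrt B$ and $t\sqrt\psi=o(\sqrt B)$. Let $p$ lie in $\mathcal B_2(h,t)$, or in the Euclidean ball of radius $3t\sqrt{\psi B}$ about $r+t^2\mathbf 1$. Then $p_e=(1+o(1))B>0$, so
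$$p_e-b_e^2=(2+o(1))\sqrt B\,(\sqrt{p_e}-b_e).$$
Both inclusions now follow from Theorem 1. □

Write $T=T(h)$ and $s=s(r)$. Then $T\ge\bar r$ and $4\gamma T(T-\bar r)=s^2$. If $T=0$, the only solution of (2) is $w=0$, so let $T>0$.

Suppose that $\hat r(h,w)$ is constant, and let $t=\|w\|$. By the outer inclusion, all $b_e$ are within $2\sqrt{\psi B}$ of one number, so $s=O(\sqrt\psi)B$. The distance from $r+t^2\mathbf 1$ to the constant vectors is $\sqrt n\,s$. Lemma 9(b) therefore gives $s^2\le(4+o(1))\gamma B(B-\bar r)$. Together with $B\ge\bar r$, this implies $B\ge(1-o(1))T$.

Conversely, fix $\epsilon'>0$ and choose $t$ so that $B=(1+\epsilon')T$. Then $s\le2\sqrt\gamma B$ and $4\gamma Bt^2\ge(1+\epsilon')s^2$. By Lemma 9(b), the vector $B\mathbf 1$ is attained for large $m$, uniformly in $h$. So $E(h)\le(1+\epsilon')T$. Lemma 9(a) now yields both claims. □

### 8.4 Proof of Theorem 4

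Let $q=\nabla L^\kappa(r)$ and $p^*=r-2\kappa q$. Admissibility gives $\mathbf 1^\top q=1$, so $t_*>0$. Also,
$$\|p^*-r\|=2\sqrt\kappa\,t_*,\qquad q^\top(r-p^*)=2t_*^2,\qquad L^\kappa(r)=L(p^*)+t_*^2 .$$
Since $s(r)=o(\bar r)$, Lemma 9(b) applies for all $t$. For some $t=(1+o(1))t_*$, the vector $p^*+t^2\mathbf 1$ is attained. Its objective value is $L^\kappa(r)+o(t_*^2)$.

Conversely, take any $w$ and let $t=\|w\|$. The subgradient inequality at $p^*$ and Lemma 9(b) give
$$L(\hat r(h,w))\ge L(p^*)+2t_*^2+t^2-(2+o(1))\,t\,t_*\sqrt B/\sigma .$$
Since $\sqrt B\le\sigma+o(1)+t$ and $t_*\to0$, this implies
$$L(\hat r(h,w))\ge L^\kappa(r)+(t-t_*)^2-o(t^2+t_*^2),\tag{9}$$
uniformly in $w$. Comparing (9) with the upper bound proves both claims. □

### 8.5 Proof of Theorem 5

Replace $w$ by $w-w_0$. This gives the setting of Section 3 with target $\nu$ and $\mathcal H=\{0\}$. Here $r=r^0\to\sigma^2\mathbf 1$ and $s(r)^2/(4\sigma^2\gamma)=\sigma^2G/(2d)$.

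By (5), $\nabla L^\kappa=\mathbf 1/n$ at constant vectors. The Lipschitz property gives $\|q-\mathbf 1/n\|\le\sqrt n\,s(r)/(2\kappa)$. Since $\|q\|^2=1/n+\|q-\mathbf 1/n\|^2$,
$$\sigma^2\gamma\le t_*^2\le\sigma^2\gamma+\sigma^2G/(2d)\to0 .$$
Theorem 4 now gives the claim for every admissible objective. For RVP, substitute (4). □

### 8.6 Proof of Theorem 6

We have $\hat r_e(\theta_*+\delta)=\hat\sigma_e^2-2\hat a_e^\top\delta+\delta^\top\hat\Sigma_e\delta$, and each empirical moment is within $O(m^{-1/2})$ of its mean. Let $\hat\sigma^2$ be the average of the $\hat\sigma_e^2$. Uniformly in $\delta$, the vector $r=\hat r(\theta_*+\delta)$ satisfies
$$\bar r\ge\hat\sigma^2-(2A+o(1))|\delta|,\qquad s(r)=|\delta|^2+O(m^{-1/2})(1+|\delta|^2).\tag{10}$$
The assumptions give $\tau_0\le\tau\to0$, $m^{-1/2}=o(\tau_0^2)$ and $\gamma=o(\tau_0)$.

Put $\mu=A/\tau$. In the third case, let $H$ be the RVP function for $\lambda=2A/\tau_0$. By the remark after (5), formula (4) then holds for $L$ wherever $s\le2\tau_0^2$. In all three cases, direct substitution gives
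$$H'(\tau^2)=\mu,\qquad H(\tau^2)=\mu\tau^2-\sigma^2\gamma\mu^2-c_0,\qquad L\ge L_\mu-c_0,$$
where $c_0=\mu^2/(4\beta)$ for V-REx and $c_0=0$ otherwise. Moreover, $\sigma^2\gamma\mu^2\le A\tau_0/2$ and $H'((1+o(1))\tau^2)=(1+o(1))\mu$.

*Upper bound.* Choose $\delta_0$ with $|\delta_0|=1$ and $a^\top\delta_0=A$. At $\theta_*+\tau\delta_0$,
$$\bar r=\hat\sigma^2-2A\tau+o(\tau),\qquad s(r)=(1+o(1))\tau^2.\tag{11}$$
By (4), $t_*^2=O(\tau_0)$ at this point. Theorem 4 gives
$$\min_{\theta,w}L(\hat r(\theta,w))\le\hat\sigma^2-2A\tau+\mu\tau^2-\sigma^2\gamma\mu^2-c_0+o(\tau).\tag{12}$$

*Consistency.* Now let $r=\hat r(\hat\theta)$ and $p=\hat r(\hat\theta,\hat w)$. By (12), both $\bar p$ and the penalty $L(p)-\bar p$ are at most $\sigma^2+o(1)$. The regularization parameter diverges, so $s(p)\to0$. By Lemma 9(a), $\bar r+\|\hat w\|^2$ is bounded. The outer inclusion then gives $\big\|p-r-\|\hat w\|^2\mathbf 1\big\|=O(\sqrt\psi)$, so $s(r)\to0$. By (10), $\hat\tau:=|\hat\theta-\theta_*|\to0$. Hence $r\to\sigma^2\mathbf 1$.

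*Lower bound.* Apply Theorem 4 to $L_\mu$ at $\hat\theta$. This is allowed because its $t_*^2$ is at most $\sigma^2\gamma(1+\mu^2)=O(\tau_0)$. With (4) and (10), we obtain
$$L(p)\ge L_\mu(p)-c_0\ge\hat\sigma^2-(2A+o(1))\hat\tau+\mu\hat\tau^2-\sigma^2\gamma\mu^2-c_0-o(\tau).$$
Compare this with (12) and divide by $A\tau$. The result is $(\hat\tau/\tau-1)^2\le o(1)(1+\hat\tau/\tau)$, so $\hat\tau/\tau\to1$.

Finally, $s(r)=(1+o(1))\tau^2$, and $\hat w$ minimizes the objective with $\hat\theta$ fixed. Since $\mu\to\infty$, Theorem 4 for $L$ and formula (4) give $\|\hat w\|=(1+o(1))\sigma\sqrt\gamma\,A/\tau$. □

### 8.7 Proof of Theorem 7

(a) Consider the point in (11) with $\tau=\tau_0$. By Lemma 9(b), the constant vector $(\bar r+t^2)\mathbf 1$ is attained for some $t$ with
$$t^2=(1+o(1))\frac{\tau_0^4}{4\sigma^2\gamma}=(1+o(1))\frac{A\tau_0}2 .$$
The penalty vanishes there. Thus every global minimizer has mean training risk at most $\hat\sigma^2-(\frac32-o(1))A\tau_0$. By Lemma 9(a) and $\gamma=o(\tau_0)$, the same bound holds for the mean of $\hat r(\hat\theta,0)$. The first inequality in (10) gives the claim.

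(b) Let $\delta=\theta-\theta_*$. It suffices to treat stationary points with $\|\delta\|^2+\|w\|^2\le\sqrt\gamma$. All estimates below are uniform over these points and over $q$. We use that the singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, lie within $\sqrt j+x$ of $\sqrt i$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Stationarity in $w$ reads
$$\frac1m\sum_eq_eZ_e^\top u_e(\theta)=w+\sum_eq_e\Big(\frac{Z_e^\top Z_e}m-I\Big)w .$$
The vectors $Z_e^\top g$, for $g$ in orthonormal bases of the spaces $U_e$, form a $d\times nK$ standard Gaussian matrix. Hence the left side has norm
$$(1+o(1))\sqrt\psi\,\Big(\sum_eq_e^2\,\hat r_e(\theta)\Big)^{1/2}=(\sigma+o(1))\sqrt\psi\,\|q\| .$$
The right side has norm at most $\|w\|+O(\sqrt\psi)\|q\|\|w\|$. Since $\|w\|\to0$, it follows that $\|q\|\le2\|w\|/(\sigma\sqrt\psi)$ with probability tending to one.

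Let $X_e$ be the design matrix of $x$ in domain $e$. Stationarity in $\theta$ reads
$$\sum_eq_e\big(\hat a_e-\hat\Sigma_e\delta-X_e^\top Z_ew/m\big)=0 .$$
Since $\mathbb E\|X_e^\top Z_e\|_F^2=md\operatorname{tr}\Sigma_e$, we have $\|X_e^\top Z_e/m\|=O(\sqrt\psi)$. Using $\mathbf 1^\top q=1$ and $C_1=\sqrt n\,(1+\max_e\|\Sigma_e\|)$, we get
$$\|a\|\le\|q\|\big(C_1\|\delta\|+O(m^{-1/2})+O(\sqrt\psi)\|w\|\big)\le\frac{2C_1\|\delta\|\|w\|}{\sigma\sqrt\psi}+o(1).$$
Because $a\ne0$, this gives $\|\delta\|^2+\|w\|^2\ge2\|\delta\|\|w\|\ge c\sqrt\gamma$ for a constant $c\in(0,1)$. □
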